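\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\unvec}{unvec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\br}{\mathbf r}
\newcommand{\bc}{\mathbf c}

\begin{document}

\title{\bf Identification and optimal imputation of never-observed series in large approximate dynamic matrix factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a $p_1\times p_2$ dynamic matrix factor model in which some, possibly most, of the series are never observed. Join row $i$ to column $j$ whenever series $(i,j)$ is observed. We prove that, for any numbers of factors and almost all loadings, connectivity in this graph is necessary and sufficient for identification. This holds for the Kalman filter prediction of a never-observed series if one series is complete and the idiosyncratic components have finite memory. It holds for the whole common component, whatever the factor dynamics, if the complete series contain a matching of a fixed size. Hence $p_1+p_2-1$ series can determine all $p_1p_2$ common components. We then find the minimax rate of imputation, entry by entry, under Gaussian errors that are correlated across series and over time, when a fixed share of the $N$ observed series is complete. Give a series with $T_\omega$ observations the resistance $1/T_\omega+1/N$. The optimal squared error for series $(i,j)$ is of order $\min(\mathcal R_{ij},1)+1/N$, where $\mathcal R_{ij}$ is the effective resistance between row $i$ and column $j$. The estimator that attains this rate also applies to data with common stochastic trends.
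\end{abstract}

\section{Introduction}

Many economic panels carry two labels besides time: countries and indicators, exporters and importers, assets and volatility measures. Entire series are often absent from such panels. A country does not compile an indicator, or intraday prices are not available for a stock. A vector factor model says nothing about such a series, because its loadings appear nowhere in the data. A matrix factor model may say a great deal, because it builds each loading from a row part and a column part that other series share.

We work with the approximate dynamic matrix factor model (DMFM) of Barigozzi and Trapin (2025),
\begin{align}
\mathbf Y_t&=\mathbf S_t+\mathbf E_t,\qquad \mathbf S_t=\mathbf R\mathbf F_t\mathbf C',\label{eq:fm}\\
\mathbf F_t&=\mathbf A\mathbf F_{t-1}\mathbf B'+\mathbf U_t.\label{eq:mar}
\end{align}
The data $\mathbf Y_t$ are $p_1\times p_2$. The latent factors $\mathbf F_t$ are $k_1\times k_2$ and follow a matrix autoregression (MAR). The loading matrices $\mathbf R$ and $\mathbf C$ have rows $\br_i'$ and $\bc_j'$. The idiosyncratic components $\mathbf E_t$ may be correlated across series and over time.

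Barigozzi and Trapin estimate this model with the EM algorithm and the Kalman smoother. One of their main reasons is that these tools can be run on any pattern of missing data. In their first application, seven of ten volatility measures are never observed for fifteen of thirty stocks. Their theory does not reach this case. Its rates for missing data rest on Cen and Lam (2025), who need every series to be observed at a positive fraction of the dates. This leaves a basic question open: \emph{which missing series does the model determine, and how accurately can they be imputed?}

We answer it in terms of the bipartite graph that has one vertex for each row, one for each column, and one edge for each of the $N$ series observed at least once.

First, series $(i,j)$ is identified if and only if row $i$ and column $j$ are connected, \emph{whatever the numbers of factors}. Proposition \ref{prop:dyn} obtains this from the MAR dynamics, for every pattern with one complete series. Proposition \ref{prop:stat} obtains it without any model for the dynamics, provided that more than $(k_1+1)(k_2+1)$ complete series lie in distinct rows and columns. A spanning tree, with $p_1+p_2-1$ series, is therefore enough, and fewer series are never enough. In comparison, completing a single matrix $\mathbf S_t$ needs about $\min(k_1,k_2)(p_1+p_2)$ entries.

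Second, we find the optimal accuracy. Regard a series $\omega$ with $T_\omega$ observations as a resistor of size $1/T_\omega+1/N$, and let $\mathcal R_{ij}$ be the effective resistance between row $i$ and column $j$. Propositions \ref{prop:upper} and \ref{prop:lower} show that the minimax squared error for entry $(i,j)$ of $\mathbf S_t$ is of order
\begin{equation}\label{eq:rate}
\min(\mathcal R_{ij},1)+\frac1N .
\end{equation}
There is no logarithmic gap, and the graph need not be dense or well connected. The term $1/N$ inside each resistor is the cost of an approximate, rather than exact, factor structure. It accumulates along paths and does not vanish as the sample length $T$ grows. The upper bound assumes Gaussian errors and that a fixed share of the observed series is complete.

The main obstacle is the following. The observed series reveal the vectors $\bc_j\otimes\br_i$ only up to an unknown $k_1k_2\times k_1k_2$ matrix, which hides their Kronecker form. We show that either the dynamics or the geometry of rank-one matrices restores that form, and that it can be estimated accurately enough for its error to be summed over a whole network. Each observed series then reveals the directions of $\br_i$ and $\bc_j$ and the product of their lengths. Only a scalar problem is left to solve on the graph.

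Section \ref{sec:lit} reviews related work. Section \ref{sec:id} gives the identification results and Section \ref{sec:est} the estimator. Section \ref{sec:asy} states the assumptions and the matching bounds. Section \ref{sec:i1} treats stochastic trends. Appendix \ref{app:not} collects notation and standard results, and Appendix \ref{app:proofs} contains the proofs.

\section{Related literature}\label{sec:lit}

Matrix factor models with complete data are studied by Wang, Liu and Chen (2019), Yu, He, Kong and Zhang (2022), and Chen and Fan (2023). For vector panels with missing values, Ba\'nbura and Modugno (2014) use the EM algorithm. Bai and Ng (2021), Cahan, Bai and Ng (2023), and Xiong and Pelger (2023) use principal components. From Cahan, Bai and Ng we take the idea of extracting factors from the complete series and regressing the other series on them.

The closest statistical results are those of Cen and Lam (2025) and Barigozzi and Trapin (2025). Our work differs in three ways. We allow series that are never observed, even when they are almost all of the panel. We prove necessity as well as sufficiency, and lower as well as upper bounds. On the patterns covered both by them and by us, we remove a term of order $1/T$ from the squared error. On the other hand, those papers need neither Gaussian errors nor complete series, and Cen and Lam allow weak factors.

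Our work is also related to three other strands. The first is the completion of a single matrix. Connectivity characterizes completability at rank one, but not at higher ranks (Kir\'aly, Theran and Tomioka, 2015). For rank one, Kir\'aly and Theran (2013) combine logarithms of entries along paths. For additive matrices, Jochmans and Weidner (2019) relate accuracy to the graph Laplacian. Chen, Xi and Yu (2024) show that the minimax error in the additive case is an effective resistance, using electrical flows for the upper bound and voltages for the lower bound. We use logarithms, flows and voltages as these authors do. What is new is that a matrix time series of \emph{any} rank reduces to this scalar problem, and that correlated errors add $1/N$ to each resistor.

The second strand is noiseless tensor completion. Ashraphijuo, Aggarwal and Wang (2016) study general patterns at low Tucker rank. Tensors in which whole fibers are observed or missing are treated by S{\o}rensen and De Lathauwer (2019), S{\o}rensen, Hendrikx and De Lathauwer (2025), and Sofi and De Lathauwer (2025). The last two papers recover one loading space at a time. They use fully observed submatrices that overlap in at least as many rows as the rank. A tree has no such overlaps when the rank exceeds one, whereas Proposition \ref{prop:stat} covers trees.

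The third strand supplies tools. We detect rank-one matrices through their $2\times2$ minors, as in De Lathauwer (2006). Lemma \ref{lem:generic} rests on an interpolation property of the kind proved by Landesman (2018) for varieties of minimal degree, which include the case $k_1=2$. Passing to uniqueness with one more generic point is a familiar device; see, e.g., Gesmundo, Grosdos and Uschmajew (2025). We estimate factors with weights independent of the errors, as in Fan and Liao (2022). Our bias correction is the split-sample Taylor expansion of Koltchinskii and Li (2023).

\section{Identification}\label{sec:id}

\paragraph{The observation graph.}
Throughout, $k_1$ and $k_2$ are fixed and known, and $k=k_1k_2$. For a cell $\omega=(a,b)$ write
\[
y_{t\omega}=s_{t\omega}+e_{t\omega},\qquad s_{t\omega}=\lambda_\omega'f_t,\qquad \lambda_\omega=\bc_b\otimes\br_a=\vect(\br_a\bc_b'),\qquad f_t=\vect(\mathbf F_t).
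\]
Then $f_t=\Phi f_{t-1}+u_t$, with $\Phi=\mathbf B\otimes\mathbf A$ and $u_t=\vect(\mathbf U_t)$. Series $\omega$ is observed at a non-random set of dates $\mathcal T_\omega$, of size $T_\omega$. Let $\Omega$ be the set of cells with $\mathcal T_\omega\neq\emptyset$, and let $\Omega_0\subseteq\Omega$ be the set of \emph{complete} series, observed at every date. Put $N=|\Omega|$ and $N_0=|\Omega_0|$. We view $\Omega$ as the edge set of a bipartite graph on the rows and columns. We write $i\leftrightarrow j$ if a path joins row $i$ to column $j$.

\paragraph{Identification through the dynamics.}
Let time run over $\mathbb Z$. Consider all stationary models \eqref{eq:fm}--\eqref{eq:mar} in which $\Phi$ has spectral radius below one, $u_t$ is white noise with nonsingular covariance, and $\mathbf E_t$ is a zero-mean stationary process, uncorrelated with the factors at all leads and lags, whose autocovariances vanish beyond some finite lag. That lag is unknown, and cross-sectional correlation is unrestricted. Call two such models \emph{equivalent} if they give the same second moments to the observed entries. For $t\ge\tau$, let $s_{tij|\tau}$ be the linear projection of $s_{tij}$ on the observations dated $\tau$ or earlier. These are the nowcasts and forecasts of the Kalman filter.

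\begin{proposition}\label{prop:dyn}
Take any pattern with $\Omega_0\ne\emptyset$, and let $\Phi$ have distinct nonzero eigenvalues. For Lebesgue almost every $(\mathbf R,\mathbf C)$ and every cell $(i,j)$, the projections $s_{tij|\tau}$, $t\ge\tau$, are the same in all equivalent models if and only if $i\leftrightarrow j$.
\end{proposition}

The Kronecker form of $\Phi$ is essential here. Let $k_1,k_2\geq2$, and suppose that exactly the first row and the first column are observed. The graph is connected, so Proposition \ref{prop:dyn} applies. For $i,j\ge2$ and generic loadings, however, $\lambda_{ij}$ lies outside the span of the observed $\lambda_\omega$. Hence some invertible $g$ fixes every observed $\lambda_\omega$ and doubles $\lambda_{ij}$. Replacing $f_t$ by $g'f_t$ leaves the data unchanged and doubles $s_{tij}$, and $g'f_t$ is still a vector autoregression. Barigozzi and Trapin leave $\Phi$ unrestricted in their M-step, which does not affect their rates for complete data. With never-observed series, this simplification can destroy identification.

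\paragraph{Identification without the dynamics.}
Now let $t=1,\dots,T$, treat the factors as free parameters, and ask whether the observed entries of the $\mathbf S_t$ determine the others. The example above shows that some condition beyond connectivity is needed. A \emph{matching} is a set of cells in distinct rows and distinct columns.

\begin{proposition}\label{prop:stat}
Suppose that $\Omega_0$ contains a matching with more than $(k_1+1)(k_2+1)$ cells. For Lebesgue almost every $(\mathbf R,\mathbf C)$, the following holds for every factor path such that $\{f_t:t\in\mathcal T_\omega\}$ spans $\mathbb R^k$ for all $\omega\in\Omega$.
\begin{itemize}
\item[(i)] If $i\leftrightarrow j$, any loadings and factors of the same dimensions that reproduce $s_{t\omega}$ for all $\omega\in\Omega$ and $t\in\mathcal T_\omega$ also reproduce $s_{tij}$ for all $t$.
\item[(ii)] Otherwise, there are loadings that reproduce all these entries and double $s_{tij}$ for all $t$.
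\end{itemize}
\end{proposition}

By K\"onig's theorem, the condition fails only if all complete series are confined to $(k_1+1)(k_2+1)$ rows and columns. Any matching extends to a spanning tree. So, once $\min(p_1,p_2)>(k_1+1)(k_2+1)$, the smallest number of series that determines all the others is exactly $p_1+p_2-1$.

The leading term of the threshold cannot be improved. For $k_1,k_2\ge2$, a path of three edges from $i$ to $j$ together with $k-4$ isolated edges contains a matching of size $k-2$. Generically, $\lambda_{ij}$ is outside the span of these $k-1$ loadings, so the doubling argument applies.

\section{Estimation}\label{sec:est}

We estimate $s_{tij}$ for a given date $t$ and a given cell with $i\leftrightarrow j$. The estimator depends on an integer $m\ge1$ and a bound $L$, both fixed. We set it to zero if any step below is undefined.

\paragraph{Effective resistance.}
A \emph{unit flow} from row $i$ to column $j$ is an array $(\phi_\omega)_{\omega\in\Omega}$ whose $i$th row and $j$th column sum to one, and whose other rows and columns sum to zero. Thus
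\begin{equation}\label{eq:flow}
\sum_{(a,b)\in\Omega}\phi_{ab}(\alpha_a+\gamma_b)=\alpha_i+\gamma_j\qquad\text{for all }\alpha,\gamma .
\end{equation}
Define
\begin{equation}\label{eq:res}
\rho_\omega=\frac1{T_\omega}+\frac1N,\qquad \mathcal R_{ij}=\min_{\text{unit flows}}\ \sum_{\omega\in\Omega}\rho_\omega\phi_\omega^2,
\end{equation}
with $\mathcal R_{ij}=\infty$ if $i\not\leftrightarrow j$. From now on $\phi$ denotes the minimizer. It depends only on the missing pattern.

\paragraph{Sample splitting.}
Let $\underline T=\min_{\omega\in\Omega}T_\omega$, $q=\lceil\underline T^{1/2}\rceil$, and $\pi=1/\{4(m+2)^2\}$. Choose sets of dates $\mathcal B_*,\mathcal B_0,\dots,\mathcal B_m$, called folds, with three properties. Dates in different folds are more than $q$ apart. Dates in $\mathcal B_*$ are more than $q$ away from $t$. Finally,
\begin{equation}\label{eq:folds}
|\mathcal B_*|\ge\pi T,\qquad |\mathcal T_\omega\cap\mathcal B_l|\ge\pi T_\omega\qquad(\omega\in\Omega,\ 0\le l\le m).
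\end{equation}
Lemma \ref{lem:folds} constructs such folds by labelling blocks of dates at random. They do not depend on the observed values, and we treat them as fixed.

\paragraph{Factors and observed loadings.}
Let $\widehat V$ contain the $k$ leading left singular vectors of the $N_0\times|\mathcal B_*|$ matrix of complete series on $\mathcal B_*$. For every date $\tau$, put $\widetilde f_\tau=N_0^{-1/2}\widehat V'(y_{\tau\omega})_{\omega\in\Omega_0}$. For $\omega\in\Omega$ and $0\le l\le m$, let $\widehat z_{\omega l}$ be the least squares coefficient of $y_{\tau\omega}$ on $\widetilde f_\tau$ over $\tau\in\mathcal T_\omega\cap\mathcal B_l$. These are $m+1$ estimates of $\lambda_\omega$, all in the same unknown basis of $\mathbb R^k$.

\paragraph{Bias correction.}
We will add nonlinear functions of these estimates over many edges, so their biases must be very small. For a smooth function $\psi$, we replace the plug-in estimator by
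\begin{equation}\label{eq:taylor}
\mathcal D_\omega[\psi]=\sum_{d=0}^m\frac1{d!}\nabla^d\psi(\widehat z_{\omega0})\big[\widehat z_{\omega1}-\widehat z_{\omega0},\dots,\widehat z_{\omega d}-\widehat z_{\omega0}\big].
\end{equation}

\paragraph{Kronecker coordinates.}
Let $\mathcal W$ be the space of symmetric $k\times k$ matrices $W$ such that $(\bc\otimes\br)'W(\bc\otimes\br)=0$ for all $\br$ and $\bc$. It contains the quadratic forms given by the $2\times2$ minors of a $k_1\times k_2$ matrix. Fix a basis $(W_n)$ of $\mathcal W$. For symmetric $W$, put
\[
\widehat M(W)=\frac1{N_0}\sum_{\omega\in\Omega_0}\mathcal D_\omega\big[z\mapsto(z'Wz)zz'\big].
\]
We look for a change of basis that turns all the loadings into rank-one matrices:
\begin{equation}\label{eq:ghat}
\widehat g\in\operatorname*{arg\,min}_{g\in\mathcal K_L}\ \sum_n\big\|\widehat M(g'W_ng)\big\|_F^2,\qquad \mathcal K_L=\{g:\|g\|\le L,\ \|g^{-1}\|\le L\}.
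\end{equation}
The map $\widehat M$ is linear and is computed once. The problem then has $k^2$ variables, whatever the size of the panel. If $\min(k_1,k_2)=1$, then $\mathcal W=\{0\}$ and we take $\widehat g=I$.

For a nonzero $k_1\times k_2$ matrix $X$, or its vectorization, define
\[
\Psi(X)=\big(\Psi_0(X),\Psi_1(X),\Psi_2(X)\big)=\Big(\log\|X\|_F,\ \frac{XX'}{\|X\|_F^2},\ \frac{X'X}{\|X\|_F^2}\Big),
\]
and put $X_\omega=\unvec(\widehat g\,\widehat z_{\omega0})$. When $k_1=k_2\ge2$, criterion \eqref{eq:ghat} cannot tell rows from columns. In that case, define the \emph{discrepancy} of $\widehat g$ as the largest of the values $\|\Psi_1(X_\omega)-\Psi_1(X_{\omega'})\|$ over observed cells in a common row and $\|\Psi_2(X_\omega)-\Psi_2(X_{\omega'})\|$ over observed cells in a common column. We replace $\widehat g$ by $\mathbb K\widehat g$, where $\mathbb K$ is the commutation matrix, if this lowers the discrepancy.

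\paragraph{Two-way regression.}
Each coordinate of $\Psi(\br\bc')$ is a function of $\br$ plus a function of $\bc$. We therefore regress $\mathcal D_\omega[z\mapsto\Psi(\widehat gz)]$, $\omega\in\Omega$, on row and column dummies, with weights $1/\rho_\omega$. By the Gauss--Markov theorem, the fitted value at $(i,j)$ is
\begin{equation}\label{eq:fit}
(\widehat\Psi_0,\widehat\Psi_1,\widehat\Psi_2)=\sum_{\omega\in\Omega}\phi_\omega\,\mathcal D_\omega\big[z\mapsto\Psi(\widehat gz)\big].
\end{equation}

\paragraph{Final estimator.}
Let $\widehat u_i$ and $\widehat v_j$ be leading unit eigenvectors of $\widehat\Psi_1$ and $\widehat\Psi_2$. It remains to fix a sign. Choose a simple path $\mathcal P$ from $i$ to $j$. For each interior row $a$ of $\mathcal P$, let $\widehat u_a$ be a leading left singular vector of $X_\omega$ for one edge $\omega$ at $a$. For each interior column $b$, define $\widehat v_b$ in the same way from a right singular vector. Set
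\begin{equation}\label{eq:final}
\widehat X_{ij}=e^{\widehat\Psi_0}\,\widehat u_i\widehat v_j'\prod_{(a,b)\in\mathcal P}\operatorname{sign}(\widehat u_a'X_{ab}\widehat v_b),\qquad
\widehat s_{tij}=\big(\widehat g^{-1}\vect\widehat X_{ij}\big)'\widetilde f_t .
\end{equation}

\section{Asymptotic results}\label{sec:asy}

We let $N,T\to\infty$. The dimensions, the pattern, the loadings, the law of the errors and the target $(t,i,j)$ may all change along the sequence. The constants $\kappa\ge2$ and $\vartheta\in(0,1)$ are fixed.

\begin{assumption}\label{ass:pattern}\textsc{(Missing pattern).}
(i) $N_0\ge N/\kappa$. (ii) $T_\omega^m\ge\max(N,T)$ for every $\omega\in\Omega$.
\end{assumption}

Part (i) concerns only the observed series, and $N$ may be a vanishing fraction of $p_1p_2$. The incomplete series may start late, end early, have a lower frequency, or have arbitrary gaps. By part (ii), their length can be any fixed positive power of $\max(N,T)$, if $m$ is chosen accordingly.

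\begin{assumption}\label{ass:common}\textsc{(Common component).}
\begin{itemize}
\item[(i)] $\kappa^{-1}\le\|\br_a\|,\|\bc_b\|\le\kappa$ for all $a$ and $b$.
\item[(ii)] With $\mu_{ab}=\vech(\bc_b\bc_b')\otimes\vech(\br_a\br_a')$,
\[
\frac1{N_0}\sum_{\omega\in\Omega_0}\lambda_\omega\lambda_\omega'\succeq\kappa^{-1}I,\qquad \frac1{N_0}\sum_{\omega\in\Omega_0}\mu_\omega\mu_\omega'\succeq\kappa^{-1}I .
\]
\item[(iii)] If $k_1=k_2\ge2$, there are $\omega,\omega'\in\Omega$ in a common row or column such that the lines spanned by $\lambda_\omega$ and $\lambda_{\omega'}$ make an angle of at least $1/\kappa$.
\item[(iv)] The $u_t$ are i.i.d.\ $\mathcal N(0,\Sigma_u)$. The matrices $\Sigma_u\succ0$ and $\Phi$ are fixed.
\item[(v)] $\|\Phi\|\le\vartheta$, and $\{f_t\}$ is stationary.
\end{itemize}
\end{assumption}

The lower bound in (i) is needed because a row or column with a zero loading cuts every path through it. Part (ii) asks for the usual pervasiveness, of the loadings and also of their squares. It plays the role of the matching in Proposition \ref{prop:stat}. To see that it is mild, draw the rows of $\mathbf R$ and of $\mathbf C$ independently from two fixed densities satisfying (i). Suppose that each row and column holds $o(N_0)$ complete series. Both averages then have positive definite means and entries with variance $o(1)$. So (ii) holds for some $\kappa$ with probability tending to one. Part (iii) only serves to distinguish rows from columns.

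\begin{assumption}\label{ass:idio}\textsc{(Idiosyncratic component).}
The process $\{\vect(\mathbf E_t)\}$ is zero-mean, stationary, Gaussian, and independent of the factors. Its autocovariance matrices satisfy $\|\Gamma(h)\|\le\kappa\vartheta^{|h|}$ for all $h$, and $\sum_h\Gamma(h)e^{-\mathrm ihx}\succeq\kappa^{-1}I$ for all real $x$.
\end{assumption}

The covariances are unknown. They need not be diagonal or have Kronecker form.

\begin{proposition}\label{prop:upper}
Let Assumptions \ref{ass:pattern}--\ref{ass:idio} hold, let $L\ge2\kappa^2$, and suppose that $\mathcal R_{ij}\to0$. Then
\[
(\widehat s_{tij}-s_{tij})^2=O_p\Big(\mathcal R_{ij}+\frac1N\Big).
\]
Moreover, $\|\widehat X_{ij}-J_1\br_i\bc_j'J_2'\|^2=O_p(\mathcal R_{ij})$, where $J_1$ and $J_2$ do not depend on $(i,j)$ and are $O_p(1)$ together with their inverses.
\end{proposition}

The lower bound holds in finite samples, for every pattern, and near any given pervasive loadings.

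\begin{proposition}\label{prop:lower}
Take any pattern and any target $(t,i,j)$. Let $P_0$ be a model with i.i.d.\ $\mathcal N(0,1)$ idiosyncratic components that satisfies Assumption \ref{ass:common}(i), (iv), (v) and $\sum_{\omega\in\Omega}\lambda_\omega\lambda_\omega'\succeq\kappa^{-2}NI$. There is a model $P_1$ with the following properties. It has the same factor law, it satisfies Assumption \ref{ass:idio}, and its vectors $\br_a$ and $\bc_b$ are those of $P_0$ multiplied by scalars in $[1/2,2]$. For every estimator $\widetilde s$,
\[
\max_{P\in\{P_0,P_1\}}P\Big[(\widetilde s-s_{tij})^2\ge c\Big\{\min(\mathcal R_{ij},1)+\frac1N\Big\}\Big]\ge\frac14 ,
\]
where $c>0$ depends only on $k$, $\kappa$, $\vartheta$ and $\Sigma_u$.
\end{proposition}

If $P_0$ satisfies Assumptions \ref{ass:pattern}--\ref{ass:idio}, then $P_1$ satisfies them with $16\kappa$ in place of $\kappa$. When $\mathcal R_{ij}$ stays away from zero, the estimator $0$ attains the lower bound. So \eqref{eq:rate} is the minimax rate. In particular, \emph{a series can be imputed consistently, uniformly over the model class, if and only if $\mathcal R_{ij}\to0$.} We give three examples.

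First, suppose that all $p_1p_2$ series have $T_\omega\asymp T$. The complete bipartite graph with unit resistors has effective resistance $(p_1+p_2-1)/(p_1p_2)$. Thus \eqref{eq:rate} is of order
\[
\frac1{Tp_1}+\frac1{Tp_2}+\frac1{p_1p_2}.
\]
This is the rate of Barigozzi and Trapin (2025, Propositions 1 and 2) for complete data. When some series miss a fixed fraction of the dates, their Section 5 and Cen and Lam (2025, Corollary 1) have a further term of order $1/T$. Under our assumptions that term is avoidable.

Second, suppose that $n_1$ rows and $n_2$ columns are complete and the remaining block is never observed. This is the shape of the volatility data described in the Introduction. For $(i,j)$ in the missing block, $\mathcal R_{ij}\asymp(1/T+1/N)(1/n_1+1/n_2)$. The upper bound comes from spreading the flow evenly over the paths of length three. The lower bound comes from the edges at $i$ and at $j$.

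Third, suppose that the observed series are complete and form a spanning tree. Then $\mathcal R_{ij}=d_{ij}(1/T+1/N)$, where $d_{ij}$ is the distance in the tree. For $p_1=p_2=p$ there are spanning trees of diameter five with all degrees $O(\sqrt p)$. With such a design, $2p-1$ series give each of the $p^2$ common components with squared error $O_p(1/T+1/p)$. This is the rate that principal components achieve for the \emph{observed} series (Bai, 2003). At the other extreme, if the tree is a single path with ends $i$ and $j$, then $\mathcal R_{ij}\ge1$ for every $T$. That series is identified in the sense of Proposition \ref{prop:stat}, but cannot be imputed consistently. There is no conflict with Proposition \ref{prop:dyn}, since the errors of $P_1$ may have infinite memory.

\section{The case of non-stationary data}\label{sec:i1}

The proof of Proposition \ref{prop:upper} uses only lower bounds on the sample second moments of the factors. The same estimator can therefore be applied to trending data in levels, without knowing the cointegration rank. Let $\mathcal R^\circ_{ij}$ be defined by \eqref{eq:res} with all $\rho_\omega=1$.

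\begin{proposition}\label{prop:i1}
Let Assumptions \ref{ass:pattern}, \ref{ass:common}(i)--(iv) and \ref{ass:idio} hold, and let $L\ge2\kappa^2$. Suppose that $f_0=0$ and that $\Phi$ has spectral radius at most one.
\begin{itemize}
\item[(i)] If $\mathcal R_{ij}\to0$, then $(\widehat s_{tij}-s_{tij})^2=O_p(\|f_t\|^2\mathcal R_{ij}+1/N)$.
\item[(ii)] If $\Phi=I$, $\underline T\ge T/\kappa$ and $\mathcal R^\circ_{ij}=o(T^2)$, then $(\widehat s_{tij}-s_{tij})^2=O_p(\mathcal R^\circ_{ij}/T+1/N)$.
\end{itemize}
\end{proposition}

Part (i) controls the error relative to the size of the trends. In part (ii), the term $\mathcal R^\circ_{ij}/N$ of the stationary rate has disappeared, because stationary errors cannot imitate a trend. Since $\mathcal R^\circ_{ij}\le N$ whenever $i\leftrightarrow j$, every connected series is then imputed consistently as soon as $N/T\to0$. We do not claim that the bounds of Proposition \ref{prop:i1} are optimal.

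\section{Conclusions}

In a matrix factor model, connectivity decides whether a never-observed series is identified, and effective resistance decides how well it can be imputed. Neither criterion depends on the numbers of factors. Both can be computed from the missing pattern alone, so they can also guide the choice of which series to collect.

Three questions remain open. Our upper bound does not cover panels in which no fixed share of the series is complete. It is proved for Gaussian errors and known numbers of factors. Finally, our estimator splits the sample, and we have not shown that the EM algorithm started from it keeps the optimal rate.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ashraphijuo, M., V. Aggarwal and X. Wang (2016). Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor. arXiv:1612.01597.

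Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{J. Amer. Statist. Assoc.} 116, 1746--1763.

Ba\'nbura, M. and M. Modugno (2014). Maximum likelihood estimation of factor models on datasets with arbitrary pattern of missing data. \emph{J. Appl. Econometrics} 29, 133--160.

Barigozzi, M. and L. Trapin (2025). Estimation of large approximate dynamic matrix factor models based on the EM algorithm and Kalman filtering. arXiv:2502.04112.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cahan, E., J. Bai and S. Ng (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. \emph{J. Econometrics} 233, 113--131.

Cen, Z. and C. Lam (2025). Tensor time series imputation through tensor factor modelling. \emph{J. Econometrics}; arXiv:2403.13153.

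Chen, E. Y. and J. Fan (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118, 1038--1055.

Chen, Y., X. Xi and C. L. Yu (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

De Lathauwer, L. (2006). A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. \emph{SIAM J. Matrix Anal. Appl.} 28, 642--666.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117, 909--924.

Gesmundo, F., A. Grosdos and A. Uschmajew (2025). Identifiability through special linear measurements. arXiv:2505.24328.

Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.

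Kir\'aly, F. J. and L. Theran (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.

Kir\'aly, F. J., L. Theran and R. Tomioka (2015). The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.} 16, 1391--1436.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Landesman, A. (2018). Interpolation of varieties of minimal degree. \emph{Int. Math. Res. Not.}

Lyons, R. and Y. Peres (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

Marcus, M. and B. N. Moyls (1959). Transformations on tensor product spaces. \emph{Pacific J. Math.} 9, 1215--1221.

Sofi, S. S. and L. De Lathauwer (2025). Tensor train completion from fiberwise observations along a single mode. arXiv:2509.18149.

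S{\o}rensen, M. and L. De Lathauwer (2019). Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. \emph{SIAM J. Matrix Anal. Appl.} 40, 888--917.

S{\o}rensen, M., S. Hendrikx and L. De Lathauwer (2025). Multilinear singular value decomposition-based completion with fibers observed in a single mode. \emph{SIAM J. Matrix Anal. Appl.} 46.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, D., X. Liu and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208, 231--248.

Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.

Xiong, R. and M. Pelger (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. \emph{J. Econometrics} 233, 271--301.

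Yu, L., Y. He, X. Kong and X. Zhang (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229, 201--217.
\par}

\appendix

\section{Notation and standard results}\label{app:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_k(\cdot)$ for the $k$th singular value, and $G^+=(G'G)^{-1}G'$. A prime denotes the transpose, without conjugation. The constants $c$ and $C$, and those implied by $\lesssim$, depend only on quantities declared fixed.

Let $\mathcal V=\{\bc\otimes\br:\br\ne0,\ \bc\ne0\}\subset\mathbb R^k$, a manifold of dimension $k_1+k_2-1$. Let $\mathcal G$ consist of the invertible matrices $J_2\otimes J_1$ and, if $k_1=k_2$, also the matrices $(J_2\otimes J_1)\mathbb K$. They act on $k_1\times k_2$ matrices by $X\mapsto J_1XJ_2'$ and $X\mapsto J_1X'J_2'$, respectively. We use the following facts.

\begin{itemize}
\item[(F1)] An invertible $g$ maps $\mathcal V$ into itself if and only if $g\in\mathcal G$ (Marcus and Moyls, 1959). Their theorem is over $\mathbb C$. The real case follows, because minors of $g(\bc\otimes\br)$ that vanish for real arguments vanish for complex ones, and a real Kronecker product has real factors after rescaling. Thus $\mathcal G$ is a closed subgroup of $GL_k$, of dimension $k_1^2+k_2^2-1$.

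\item[(F2)] There are numbers $x_a^{\rm r},x_b^{\rm c}\in[0,1]$ with $x_i^{\rm r}=1$, $x_j^{\rm c}=0$ and $\sum_{(a,b)\in\Omega}(x^{\rm r}_a-x^{\rm c}_b)^2/\rho_{ab}=1/\mathcal R_{ij}$. If $i\leftrightarrow j$, take the voltages (Lyons and Peres, 2016, Chapter 2). Otherwise, take the indicator of the component of $i$.

\item[(F3)] Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\preceq\sigma^2I$. Then $\Var\varphi(x)\le\sigma^2\E\|\nabla\varphi(x)\|^2$ for smooth $\varphi$, and $\Pr[\|x\|>\sigma(\sqrt d+u)]\le e^{-u^2/2}$ for $u\ge0$. If $x$ is arranged as a $d_1\times d_2$ matrix, its expected spectral norm is at most $\sigma(\sqrt{d_1}+\sqrt{d_2})$. See Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

\item[(F4)] Let $Z$ have rank $k$. The sine of the largest angle between its column space and the span of the $k$ leading left singular vectors of $Z+E$ is at most $2\|E\|/\sigma_k(Z)$ (Wedin, 1972).
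\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Proof of main results}

\begin{proof}[Proof of Proposition \ref{prop:dyn}]
Write the spectral decomposition $\Phi=\sum_{n=1}^k\theta_nv_n\zeta_n'$ over $\mathbb C$, and let $\Sigma_f=\Var(f_t)\succ0$. For any two cells and any $h\ge0$,
\begin{equation}\label{eq:modes}
\gamma_{\omega\omega'}(h):=\Cov(s_{t+h,\omega},s_{t\omega'})=\lambda_\omega'\Phi^h\Sigma_f\lambda_{\omega'}=\sum_{n=1}^k\theta_n^h\,\ell_{\omega n}w_{n\omega'},
\end{equation}
where $\ell_{\omega n}=\lambda_\omega'v_n$ and $w_{n\omega}=\zeta_n'\Sigma_f\lambda_\omega$. These are nonzero bilinear forms in $(\br_a,\bc_b)$. For almost every $(\mathbf R,\mathbf C)$, none of them vanishes.

Mark an equivalent model with tildes, and fix $\omega_0\in\Omega_0$. Series $\omega_0$ is complete and both error processes have finite memory. Hence, for all $\omega\in\Omega$ and all large $h$,
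\[
\widetilde\gamma_{\omega\omega_0}(h)=\gamma_{\omega\omega_0}(h),\qquad \widetilde\gamma_{\omega_0\omega}(h)=\gamma_{\omega_0\omega}(h).
\]
By the Cayley--Hamilton theorem, the characteristic polynomial of $\widetilde\Phi$ annihilates the tail of the sequence $\gamma_{\omega_0\omega_0}(h)$. The $\theta_n$ are distinct and nonzero, and all their coefficients in \eqref{eq:modes} are nonzero. So this polynomial vanishes at every $\theta_n$. Thus $\widetilde\Phi$ has the same $k$ eigenvalues, and \eqref{eq:modes} holds for the second model with the same $\theta_n$. Comparing coefficients gives
\[
\widetilde\ell_{\omega n}\widetilde w_{n\omega_0}=\ell_{\omega n}w_{n\omega_0},\qquad \widetilde\ell_{\omega_0n}\widetilde w_{n\omega}=\ell_{\omega_0n}w_{n\omega}\qquad(\omega\in\Omega).
\]
Rescale $\widetilde v_n$ and $\widetilde\zeta_n$ reciprocally so that $\widetilde w_{n\omega_0}=w_{n\omega_0}$. Then $\widetilde\ell_{\omega n}=\ell_{\omega n}$ and $\widetilde w_{n\omega}=w_{n\omega}$ for all $\omega\in\Omega$.

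The eigenvalues of $\mathbf B\otimes\mathbf A$ are distinct, so each $v_n$ is the Kronecker product of an eigenvector of $\mathbf B$ and one of $\mathbf A$. Hence $\ell_{(a,b)n}$ is a function of $a$ times a function of $b$. If $i=a_1,b_1,\dots,a_d,b_d=j$ is a path, it follows that
\[
\ell_{(i,j)n}=\prod_{l=1}^d\ell_{(a_l,b_l)n}\Big/\prod_{l=1}^{d-1}\ell_{(a_{l+1},b_l)n}.
\]
The same identity holds with tildes, so $\widetilde\ell_{(i,j)n}=\ell_{(i,j)n}$. By \eqref{eq:modes}, $s_{tij}$ has the same covariance in both models with every observation dated $t$ or earlier. The observations have the same second moments too, so the projections agree.

If $i\not\leftrightarrow j$, multiply $\br_a$ by $2$ and divide $\bc_b$ by $2$ for all rows and columns in the component of $i$. The observations do not change, and $s_{tij|\tau}$ doubles. This projection is nonzero, because $\gamma_{(i,j)\omega_0}(h)\ne0$ for infinitely many $h$.
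\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Part (ii) follows from the rescaling just used. For part (i), discard a null set of loadings so that four properties hold. All $\br_a$ and $\bc_b$ are nonzero. Lemma \ref{lem:generic} applies to the loadings of the matching. These loadings span $\mathbb R^k$. If $k_2\ge2$, no two $\bc_b$ are parallel.

Mark a second solution with tildes. The matrix $(s_{t\omega})_{\omega\in\Omega_0,\,t\le T}$ has rank $k$, and both solutions factor it through $\mathbb R^k$. So $\widetilde f_t=(g')^{-1}f_t$ for all $t$ and some invertible $g$. The spanning condition then gives $\widetilde\lambda_\omega=g\lambda_\omega$ for every $\omega\in\Omega$. It suffices to show that $\widetilde\lambda_{ij}=g\lambda_{ij}$, and we may assume that $(i,j)\notin\Omega$.

Since $g\lambda_\omega\in\mathcal V$ on the matching, Lemma \ref{lem:generic} gives $g\in\mathcal G$. A simple path from $i$ to $j$ contains two cells $(a,b)$ and $(a,b')$ in one row. Suppose that $k_1=k_2\ge2$ and that $g$ acts by $X\mapsto J_1X'J_2'$. Then $J_1\bc_b$ and $J_1\bc_{b'}$ are both parallel to $\widetilde\br_a$, which we have excluded. Hence $g=J_2\otimes J_1$, and $\widetilde\br_a\widetilde\bc_b'=(J_1\br_a)(J_2\bc_b)'$ on every edge. On each edge, therefore, $\widetilde\br_a=\alpha J_1\br_a$ and $\widetilde\bc_b=\alpha^{-1}J_2\bc_b$ for some scalar $\alpha$. Adjacent edges have the same $\alpha$, so $\alpha$ is constant along the path. This gives $\widetilde\lambda_{ij}=g\lambda_{ij}$.
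\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:upper} and \ref{prop:i1}]
We first treat a deterministic factor path. Assume that, for a constant $c_0>0$ and some $\beta\ge1$ that may grow,
\begin{equation}\label{eq:gram}
\sum_{\tau\in\mathcal B_*}f_\tau f_\tau'\succeq c_0\beta TI,\qquad \sum_{\tau\in\mathcal T_\omega\cap\mathcal B_l}f_\tau f_\tau'\succeq c_0\beta T_\omega I\qquad(\omega\in\Omega,\ 0\le l\le m).
\end{equation}
For weights $w=(w_\omega)_{\omega\in\Omega}$, define
\[
|w|_\beta^2=\sum_{\omega\in\Omega}w_\omega^2\Big(\frac1{\beta T_\omega}+\frac1{\beta^2N}\Big).
\]
Note that $|\phi|_1^2=\mathcal R_{ij}$. We show that, if $|\phi|_\beta\to0$, then uniformly over such paths
\begin{equation}\label{eq:goal}
\widehat X_{ij}=J_1\br_i\bc_j'J_2'+O_p(|\phi|_\beta),\qquad \widehat s_{tij}-s_{tij}=O_p\big(\|f_t\|\,|\phi|_\beta+N^{-1/2}\big).
\end{equation}

\emph{Step 1: independent folds.} Let $\Sigma$ be the covariance matrix of $(e_{\tau\omega})_{\tau\le T,\,\omega\in\Omega}$. By Assumption \ref{ass:idio}, $\kappa^{-1}I\preceq\Sigma\preceq CI$. Setting its blocks at lags beyond $q$ to zero changes it by at most $C\vartheta^q$ in spectral norm. For large $q$, the result is a covariance matrix with eigenvalues bounded away from zero and infinity. The Kullback--Leibler divergence between the two Gaussian laws is at most $CNT\vartheta^{2q}$. This tends to zero, since $NT\le\underline T^{2m}$. By Pinsker's inequality, we may work under the truncated law. The errors in different folds are then independent, and those in $\mathcal B_*$ are independent of those at date $t$.

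\emph{Step 2: the working basis.} Let $\Lambda_0$ have rows $\lambda_\omega'$, $\omega\in\Omega_0$. The common part of the matrix that defines $\widehat V$ has $k$th singular value at least $c\sqrt{NT}$. By (F3), its idiosyncratic part has norm $O_p(\sqrt N+\sqrt T)$. By (F4), the largest angle between the spans of $\widehat V$ and $\Lambda_0$ is $o_p(1)$. So, with probability tending to one,
\begin{equation}\label{eq:H}
H=N_0^{-1/2}\widehat V'\Lambda_0\quad\text{satisfies}\quad\|H\|\le\kappa^2,\quad\|H^{-1}\|\le2\kappa^{1/2}.
\end{equation}
From now on, condition on the data in $\mathcal B_*$ and assume \eqref{eq:H}. Put $z_\omega=(H')^{-1}\lambda_\omega$. Then $\|z_\omega\|\asymp1$ and
\begin{equation}\label{eq:basis}
s_{\tau\omega}=z_\omega'Hf_\tau,\qquad \widetilde f_\tau=Hf_\tau+d_\tau,\qquad d_\tau=N_0^{-1/2}\widehat V'(e_{\tau\omega})_{\omega\in\Omega_0}.
\end{equation}
Over the dates in $\mathcal B_0\cup\dots\cup\mathcal B_m\cup\{t\}$, the $d_\tau$ are jointly centered Gaussian, with joint covariance at most $(C/N)I$. Lemmas \ref{lem:lin} and \ref{lem:smooth} are proved in this setting.

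\emph{Step 3: Kronecker coordinates.} Define $M(W)=N_0^{-1}\sum_{\Omega_0}(z_\omega'Wz_\omega)z_\omega z_\omega'$. Define $M_\lambda$ in the same way, with $\lambda_\omega$ in place of $z_\omega$. Lemma \ref{lem:smooth}, applied to finitely many quartic monomials with weights $1/N_0$ on $\Omega_0$, gives
\[
\|\widehat M-M\|=O_p(\epsilon_0),\qquad \epsilon_0^2=\frac1{N_0}\Big(\frac1{\beta T}+\frac1{\beta^2N}\Big).
\]
Let $\Pi^\perp$ be the orthogonal projection of symmetric matrices on $\mathcal W^\perp$. We can write $\lambda_\omega'W\lambda_\omega=b(W)'\mu_\omega$, for a fixed linear map $b$ with kernel $\mathcal W$. By Assumption \ref{ass:common}(ii),
\[
\langle\Pi^\perp W,M_\lambda(W)\rangle=\frac1{N_0}\sum_{\omega\in\Omega_0}(\lambda_\omega'W\lambda_\omega)^2\ge c\|\Pi^\perp W\|_F^2 .
\]
Hence $\|M_\lambda(W)\|_F\ge c\|\Pi^\perp W\|_F$. For $h=g(H')^{-1}$ we have $M(g'Wg)=(H')^{-1}M_\lambda(h'Wh)H^{-1}$.

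The point $g=H'$ lies in $\mathcal K_L$ and makes every $M(g'W_ng)$ zero. So the minimum in \eqref{eq:ghat} is $O_p(\epsilon_0^2)$, and $M(\widehat g'W_n\widehat g)=O_p(\epsilon_0)$ for all $n$. With $\widehat h=\widehat g(H')^{-1}$, this gives $\Pi^\perp(\widehat h'W_n\widehat h)=O_p(\epsilon_0)$. The matrix $\widehat h$ lies in a fixed compact subset of $GL_k$. Lemma \ref{lem:stable} therefore yields $h_*\in\mathcal G$ with
\begin{equation}\label{eq:hstar}
\|\widehat h-h_*\|=O_p(\epsilon_0).
\end{equation}
In particular, $\|h_*\|$ and $\|h_*^{-1}\|$ are at most $C$ with probability tending to one. By Lemma \ref{lem:lin},
\begin{equation}\label{eq:unif}
\max_{\omega\in\Omega}\|\vect X_\omega-h_*\lambda_\omega\|=o_p(1).
\end{equation}

Suppose that $k_1=k_2\ge2$. Replacing $\widehat g$ by $\mathbb K\widehat g$ replaces $h_*$ by $\mathbb Kh_*$ and preserves \eqref{eq:hstar} and \eqref{eq:unif}. One of these two matrices acts by $X\mapsto J_1XJ_2'$, and by \eqref{eq:unif} its discrepancy is $o_p(1)$. For the other, $\Psi_1(X_{ab})$ and $\Psi_2(X_{ab})$ are uniformly close to the projections on $J_2\bc_b$ and $J_1\br_a$. The condition numbers of $J_1$ and $J_2$ are bounded, so by Assumption \ref{ass:common}(iii) that discrepancy stays away from zero. In all cases, then, $h_*=J_2\otimes J_1$ with probability tending to one. We normalize $\|J_1\|=1$.

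\emph{Step 4: summing over the network.} By Lemma \ref{lem:smooth}, the fitted value \eqref{eq:fit} equals
\[
\sum_{\omega\in\Omega}\phi_\omega\Psi(\widehat h\lambda_\omega)+O_p(|\phi|_\beta).
\]
The map $\Psi$ is Lipschitz on compact sets that exclude zero. So replacing $\widehat h$ by $h_*$ costs $O_p(\epsilon_0\sum|\phi_\omega|)$. Since $T_\omega\le T$, $N\le\kappa N_0$ and $\sum|\phi_\omega|\ge1$,
\begin{equation}\label{eq:l1}
\epsilon_0\le\epsilon_0\sum_\omega|\phi_\omega|\le\epsilon_0\sqrt N\Big(\sum_\omega\phi_\omega^2\Big)^{1/2}\le\sqrt\kappa\,|\phi|_\beta .
\end{equation}
Now $\Psi(h_*\lambda_{ab})$ is a function of $a$ plus a function of $b$. By \eqref{eq:flow},
\[
(\widehat\Psi_0,\widehat\Psi_1,\widehat\Psi_2)=\Psi(J_1\br_i\bc_j'J_2')+O_p(|\phi|_\beta).
\]

\emph{Step 5: the sign and the final error.} Let $\bar u_a$ and $\bar v_b$ be the unit vectors along $J_1\br_a$ and $J_2\bc_b$. A rank-one projection has eigenvalue gap one. So, for some signs, $\widehat u_i=\varepsilon^{\rm r}_i\bar u_i+O_p(|\phi|_\beta)$ and $\widehat v_j=\varepsilon^{\rm c}_j\bar v_j+O_p(|\phi|_\beta)$. By \eqref{eq:unif}, the same holds at the interior vertices of $\mathcal P$, with a uniform $o_p(1)$ error. With probability tending to one, the sign in \eqref{eq:final} is then $\varepsilon^{\rm r}_a\varepsilon^{\rm c}_b$ on every edge $(a,b)$ of $\mathcal P$. Each interior vertex occurs twice, so the product is $\varepsilon^{\rm r}_i\varepsilon^{\rm c}_j$. This proves the first part of \eqref{eq:goal}.

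By \eqref{eq:hstar} and \eqref{eq:l1}, $\vect\widehat X_{ij}=\widehat h\lambda_{ij}+O_p(|\phi|_\beta)$. Hence $\widehat g^{-1}\vect\widehat X_{ij}=z_{ij}+O_p(|\phi|_\beta)$. The second part of \eqref{eq:goal} follows from \eqref{eq:basis} and $d_t=O_p(N^{-1/2})$.

\emph{Step 6: random factors.} The factors are independent of the errors, so we may condition on them. Lemma \ref{lem:gram}(i) gives \eqref{eq:gram} with $\beta=1$. This proves Proposition \ref{prop:i1}(i). It also proves Proposition \ref{prop:upper}, where $\|f_t\|=O_p(1)$.

For Proposition \ref{prop:i1}(ii), Lemma \ref{lem:gram}(ii) gives \eqref{eq:gram} with $\beta=T$. The $\rho_\omega$ are within a factor $\kappa$ of one another, so $\sum\phi_\omega^2\le\kappa\mathcal R_{ij}^\circ$. Hence $|\phi|_T^2\lesssim\mathcal R^\circ_{ij}/T^2$. The claim follows since $\|f_t\|^2=O_p(T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
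We change the loadings along the voltages. On short series the change is hidden by sampling noise. On long series it is absorbed into the idiosyncratic covariance.

\emph{Step 1: the loadings.} Take the numbers in (F2), a small constant $\eta\le\log2$, and $\delta=\eta\min(1,\mathcal R_{ij}^{1/2})$. Under $P_1$, the loadings are $e^{\delta x_a^{\rm r}}\br_a$ and $e^{-\delta x_b^{\rm c}}\bc_b$. The target becomes $e^\delta\lambda_{ij}'f_t$. Let $\Delta_\omega$ be the change in $\lambda_\omega$. Then $\|\Delta_{ab}\|\lesssim\delta|x^{\rm r}_a-x^{\rm c}_b|$. Since $\min(T_\omega,N)\le2/\rho_\omega$,
\begin{equation}\label{eq:budget}
\sum_{\omega\in\Omega}\min(T_\omega,N)\|\Delta_\omega\|^2\lesssim\eta^2 .
\end{equation}
Let $\Lambda$ have rows $\lambda_\omega'$, $\omega\in\Omega$. Obtain $\Lambda_\circ$ from it by adding $\Delta_\omega'$ only to the rows with $T_\omega>N$. Then $\|\Lambda\|\lesssim\sqrt N$ and, by \eqref{eq:budget}, $\|\Lambda_\circ-\Lambda\|\lesssim\eta/\sqrt N$.

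\emph{Step 2: the errors.} Let $\Gamma_f(h)$ be the autocovariances of the factors, so that $\|\Gamma_f(h)\|\lesssim\vartheta^{|h|}$. Under $P_1$, let the errors on $\Omega$ be Gaussian with autocovariances
\[
\Gamma_1(h)=\mathbf 1\{h=0\}I+\Lambda\Gamma_f(h)\Lambda'-\Lambda_\circ\Gamma_f(h)\Lambda_\circ' .
\]
The last two terms together have norm at most $C\eta\vartheta^{|h|}$. For small $\eta$, the matrix $\sum_h\Gamma_1(h)e^{-\mathrm ihx}$ therefore lies between $I/2$ and $3I/2$. So this process exists. With independent standard normal errors off $\Omega$, it satisfies Assumption \ref{ass:idio}.

\emph{Step 3: an intermediate model.} Let $P_\circ$ be the vector factor model on $\Omega$ with loadings $\Lambda_\circ$ and the errors of $P_1$. By construction, the whole panel $y_\tau=(y_{\tau\omega})_{\omega\in\Omega}$, $\tau\le T$, has the same law under $P_\circ$ and $P_0$. Given the factors, the observed data under $P_\circ$ and $P_1$ are Gaussian with a common covariance matrix, which is at least $I/2$. The Kullback--Leibler divergence between the joint laws of the observed data and the factors is thus at most
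\[
\sum_{\omega:\,T_\omega\le N}\ \sum_{\tau\in\mathcal T_\omega}\E(\Delta_\omega'f_\tau)^2\lesssim\eta^2 .
\]
Fix $\eta$ so small that the total variation distance between these laws is at most $1/20$.

\emph{Step 4: conclusion.} Suppose that $|\widetilde s-s_{tij}|\le\epsilon$ has probability above $3/4$ under both $P_0$ and $P_1$. It suffices to show that $\epsilon\gtrsim\delta+N^{-1/2}$.

Under $P_0$, condition on the data and on all $f_\tau$, $\tau\in\mathbb Z\setminus\{t\}$. Then $f_t$ is Gaussian with precision at most $\Sigma_u^{-1}+\Phi'\Sigma_u^{-1}\Phi+\Lambda'\Lambda\preceq CNI$. The conditional density of $s_{tij}$ is thus at most $C\sqrt N$, and so $\epsilon\gtrsim N^{-1/2}$.

Next put $\bar s=\lambda_{ij}'\Lambda^+y_t$. Since $\|\Lambda^+\|\lesssim N^{-1/2}$, we have $\E(\bar s-\lambda_{ij}'f_t)^2\lesssim1/N$ under both $P_0$ and $P_\circ$. Choose $C_1$ so that $|\bar s-\lambda_{ij}'f_t|\le C_1N^{-1/2}$ has probability at least $19/20$ under both. Under $P_0$, $\bar s$ is Gaussian with variance bounded below. So $|\bar s|\ge c_1$ with probability at least $19/20$, for some $c_1>0$. Under the common law of the panel, the events
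\[
|\widetilde s-\bar s|\le\epsilon+C_1N^{-1/2},\qquad|\widetilde s-e^\delta\bar s|\le\epsilon+2C_1N^{-1/2},\qquad|\bar s|\ge c_1
\]
have probabilities at least $14/20$, $13/20$ and $19/20$. The first bound is computed under $P_0$, and the second under $P_\circ$ using Step 3. The three events therefore intersect, which gives $c_1\delta\le2\epsilon+3C_1N^{-1/2}\lesssim\epsilon$.
\end{proof}

\subsection{Auxiliary lemmata}

\subsubsection{Results on rank-one matrices}

\begin{lemma}\label{lem:generic}
Let $\nu=(k_1+1)(k_2+1)$. For Lebesgue almost every $(\br_l,\bc_l)_{l\le\nu+1}$, every invertible $g$ with $g(\bc_l\otimes\br_l)\in\mathcal V$ for all $l\le\nu+1$ belongs to $\mathcal G$.
\end{lemma}

\begin{proof}
If $\min(k_1,k_2)=1$, then $\mathcal G=GL_k$. So let $k_1,k_2\ge2$. The map $(\br,\bc)\mapsto\bc\otimes\br$ on nonzero pairs is a submersion onto $\mathcal V$, so null sets correspond under it. Consider
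\[
\chi:GL_k\times\mathcal V^\nu\to(\mathbb R^k)^\nu,\qquad\chi(h,x)=(hx_1,\dots,hx_\nu).
\]

We first find a point at which $d\chi$ is onto. The quotient of $\mathbb R^k$ by the tangent space of $\mathcal V$ at $\bc\otimes\br$ is $(\mathbb R^{k_2}/\bc)\otimes(\mathbb R^{k_1}/\br)$. So $d\chi$ is onto at $(I,x)$ exactly when the map
\begin{equation}\label{eq:normal}
\mathbb R^{k\times k}\to\bigoplus_{l\le\nu}(\mathbb R^{k_2}/\bc_l)\otimes(\mathbb R^{k_1}/\br_l),\qquad Z\mapsto(Zx_l)_l,
\end{equation}
is onto. Let $\mathcal A_1$ consist of the standard basis of $\mathbb R^{k_1}$ and the vector of ones. A matrix with all these vectors as eigenvectors is scalar. Hence the map
\[
\mathbb R^{k_1\times k_1}\to\bigoplus_{\br\in\mathcal A_1}\mathbb R^{k_1}/\br,\qquad Z_1\mapsto(Z_1\br)_{\br},
\]
has rank $k_1^2-1=(k_1+1)(k_1-1)$ and is onto. Define $\mathcal A_2\subset\mathbb R^{k_2}$ and its map in the same way. Let $x$ list the $\nu$ products $\bc\otimes\br$ with $\br\in\mathcal A_1$ and $\bc\in\mathcal A_2$. Then \eqref{eq:normal} is the tensor product of the two surjections, and so it is onto.

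Surjectivity at $(I,x)$ is the non-vanishing of a polynomial in $(\br_l,\bc_l)_l$. It therefore holds for almost every $x$. By equivariance it then holds at $(h,x)$ for every $h$. Thus $\chi$ is a submersion almost everywhere, and preimages of null sets are null. By Sard's theorem, the set $\mathcal C$ of critical values is null. It is also $GL_k$-invariant, so $\chi^{-1}(\mathcal C)=GL_k\times(\mathcal C\cap\mathcal V^\nu)$. Hence almost every $x\in\mathcal V^\nu$ is a regular value.

For such an $x$, the fiber $\chi^{-1}(x)=\{(g^{-1},gx):gx\in\mathcal V^\nu\}$ is a manifold of dimension
\[
k^2-\nu(k_1-1)(k_2-1)=k_1^2+k_2^2-1=\dim\mathcal G .
\]
The group $\mathcal G$ acts smoothly and freely on it, by left multiplication of $g$. Its orbits are therefore open, and there are countably many. So $\{g:gx\in\mathcal V^\nu\}$ is a countable union of cosets $\mathcal Gg$.

The set $\{x_{\nu+1}\in\mathcal V:gx_{\nu+1}\in\mathcal V\}$ depends only on the coset of $g$. If $g\notin\mathcal G$, this set is null, because by (F1) some $2\times2$ minor of $g(\bc\otimes\br)$ is a nonzero polynomial. The exceptional set in the lemma is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.
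\end{proof}

\begin{lemma}\label{lem:stable}
Let $\Theta(h)=(\Pi^\perp(h'W_nh))_n$. For every compact $\mathcal K\subset GL_k$, there is a $C$ such that $\dist(h,\mathcal G)\le C\|\Theta(h)\|$ on $\mathcal K$.
\end{lemma}

\begin{proof}
For invertible $h$, $\Theta(h)=0$ means that every form in $\mathcal W$ vanishes on $h\mathcal V$. As $\mathcal W$ contains the minors, this means $h\mathcal V\subseteq\mathcal V$, that is, $h\in\mathcal G$.

Let $h\in\mathcal G$, and suppose that the derivative of $\Theta$ at $h$ vanishes in the direction $hZ$. The matrices $h'W_nh$ form a basis of $\mathcal W$, so the linear map $W\mapsto Z'W+WZ$ preserves $\mathcal W$. So do its exponentials $W\mapsto e^{xZ'}We^{xZ}$, $x\in\mathbb R$. Hence $he^{xZ}\in\mathcal G$ for all $x$, and $hZ$ is tangent to $\mathcal G$.

If the lemma fails, there are $h_l\in\mathcal K\setminus\mathcal G$ with $\|\Theta(h_l)\|/\dist(h_l,\mathcal G)\to0$. The distances are bounded, so along a subsequence $h_l\to h\in\mathcal G$. Being a closed subgroup, $\mathcal G$ is an embedded submanifold. For large $l$, the point $h_l$ has a nearest point $h_l^*\in\mathcal G$, and $h_l-h_l^*$ is normal to $\mathcal G$ there. Along a further subsequence, $(h_l-h_l^*)/\|h_l-h^*_l\|_F$ converges to a unit normal vector at $h$. By Taylor's formula, the derivative of $\Theta$ vanishes in that direction. This contradicts the previous paragraph.
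\end{proof}

\subsubsection{Results on folds and factors}

\begin{lemma}\label{lem:folds}
Under Assumption \ref{ass:pattern}, the folds of Section \ref{sec:est} exist for all large $T$.
\end{lemma}

\begin{proof}
Cut $\{1,\dots,T\}$ into consecutive blocks of length $q$, the last possibly shorter, and put an empty block in front. Give the blocks independent uniform labels in $\{*,0,\dots,m\}$. Let $\mathcal B_l$ be the union of the blocks with label $l$ whose predecessor also has label $l$. Blocks in different folds are not adjacent, so their dates are more than $q$ apart.

The count $|\mathcal T_\omega\cap\mathcal B_l|$ has mean $4\pi T_\omega$. Each label affects two blocks, so the squares of the bounded differences sum to at most $4qT_\omega$. By McDiarmid's inequality, the count falls below $2\pi T_\omega$ with probability at most $\exp(-2\pi^2T_\omega/q)$. As $N\le\underline T^m$, the union over all $\omega$ and all labels has probability $o(1)$. Taking $\omega\in\Omega_0$ shows that $|\mathcal B_*|\ge2\pi T$ outside this union. Finally, delete from $\mathcal B_*$ the at most $2q+1\le\pi T$ dates within $q$ of $t$.
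\end{proof}

\begin{lemma}\label{lem:gram}
(i) Under the assumptions of Proposition \ref{prop:upper} or \ref{prop:i1}, there is a $c_0>0$ such that \eqref{eq:gram} holds with $\beta=1$ with probability tending to one. (ii) Under those of Proposition \ref{prop:i1}(ii), for each $\epsilon>0$ there is a $c_0>0$ such that \eqref{eq:gram} holds with $\beta=T$ with probability at least $1-\epsilon$ for all large $T$.
\end{lemma}

\begin{proof}
(i) For a unit vector $v$, the variable $v'f_\tau$ is Gaussian given the past, with variance bounded below. So $\Pr[|v'f_\tau|\le2\eta\mid\text{past}]\le C\eta$. For a fixed set $B$ of dates, the probability that this happens on at least half of $B$ is at most $2^{|B|}(C\eta)^{|B|/2}$. This is at most $e^{-|B|}$ for a small constant $\eta$.

The norms $\|\Phi^\tau\|$ grow at most polynomially, so $\max_{\tau\le T}\|f_\tau\|\le T^C$ with probability tending to one. Take an $\eta T^{-C}$-net of the unit sphere, of size polynomial in $T$. Each of the $(m+1)N+1$ sets in \eqref{eq:gram} has at least $\pi\underline T$ dates. By a union bound, with probability tending to one, $\sum_{\tau\in B}(v'f_\tau)^2\ge\eta^2|B|/2$ for all these sets $B$ and all unit $v$. Now use \eqref{eq:folds}.

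(ii) We may write $f_\tau=\sqrt T\,Z(\tau/T)$, where $Z$ is a Brownian motion with covariance $\Sigma_u$. For every unit $v$,
\[
\mathrm{Leb}\{x\in[0,1]:|v'Z(x)|\le2\eta\}^k\le\mathrm{Leb}\big\{x\in[0,1]^k:\sigma_k[Z(x_1),\dots,Z(x_k)]\le2\eta\sqrt k\big\}.
\]
For distinct positive $x_l$, the matrix on the right is almost surely nonsingular. By Fubini's theorem, the right side tends to zero almost surely as $\eta\downarrow0$. Choose $\eta$ so that it is at most $\{\pi/(2\kappa)\}^k$ with probability at least $1-\epsilon/2$. For large $T$, with probability at least $1-\epsilon/2$, the oscillation of $Z$ on intervals of length $1/T$ is at most $\eta$. On both events, for every unit $v$, at most $\pi T/(2\kappa)$ dates have $|v'f_\tau|\le\eta\sqrt T$. Each set $B$ in \eqref{eq:gram} has at least $\pi T/\kappa$ dates, so $\sum_{\tau\in B}(v'f_\tau)^2\ge\eta^2\pi T^2/(2\kappa)$.
\end{proof}

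\subsubsection{Results on the estimated loadings}

We work under \eqref{eq:gram}, in the setting of Steps 1 and 2 of the proof of Propositions \ref{prop:upper} and \ref{prop:i1}. For given $(\omega,l)$, let $B=\mathcal T_\omega\cap\mathcal B_l$. Let $G$ and $D$ be the matrices with rows $(Hf_\tau)'$ and $d_\tau'$, $\tau\in B$, and let $\mathbf e=(e_{\tau\omega})_{\tau\in B}$. Then $\sigma_k(G)^2\gtrsim\beta T_\omega$. Put $\xi_{\omega l}=G^+\mathbf e$. For each $\omega$, the vectors $\xi_{\omega0},\dots,\xi_{\omega m}$ are independent and centered Gaussian, with covariance at most $C(\beta T_\omega)^{-1}I$. They may be correlated across $\omega$.

\begin{lemma}\label{lem:lin}
Write $\widehat z_{\omega l}=z_\omega+\xi_{\omega l}+\varrho_{\omega l}$. Then $\max_{\omega,l}(\|\xi_{\omega l}\|+\|\varrho_{\omega l}\|)=o_p(1)$. For any non-random weights $w$, we have $\sum_{\omega,l}|w_\omega|\,\|\varrho_{\omega l}\|=O_p(|w|_\beta)$.
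\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that, for all $(\omega,l)$,
\[
\|D\|_F^2\le CT_\omega/N,\qquad\|\mathbf e\|^2\le CT_\omega,\qquad\|\xi_{\omega l}\|\le\underline T^{-1/4}.
\]
By (F3), its complement has probability at most $CN\exp(-c\underline T^{1/2})=o(1)$. On $\mathcal E$, for large $N$, the regressor matrix $\widetilde G=G+D$ has $\sigma_k(\widetilde G)^2\gtrsim\beta T_\omega$.

Let $\Pi=GG^+$. The regressand equals $G(z_\omega+\xi_{\omega l})+(I-\Pi)\mathbf e$, and $\widetilde G'(I-\Pi)=D'(I-\Pi)$. Therefore
\[
\varrho_{\omega l}=-\big\{\widetilde G^+\Pi D+(\widetilde G'\widetilde G)^{-1}D'(I-\Pi)D\big\}(z_\omega+\xi_{\omega l})+(\widetilde G'\widetilde G)^{-1}D'(I-\Pi)\mathbf e .
\]
On $\mathcal E$, this gives
\begin{equation}\label{eq:rem}
\|\varrho_{\omega l}\|\lesssim\frac{\|\Pi D\|}{\sqrt{\beta T_\omega}}+\frac{\|D\|^2+\|D'\mathbf e\|+\|\Pi D\|\,\|\Pi\mathbf e\|}{\beta T_\omega}\lesssim N^{-1/2},
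\end{equation}
which proves the first claim.

Since $\Pi$ is non-random and has rank $k$, we have $\E\|\Pi D\|^2\lesssim1/N$ and $\E\|\Pi\mathbf e\|^2\lesssim1$. Also $\E\|D\|^2\lesssim T_\omega/N$. For jointly centered Gaussian $x,y\in\mathbb R^d$, Isserlis' formula gives $\Var(x'y)\le2d\|\Var x\|\,\|\Var y\|$. So each coordinate of $D'\mathbf e$ has variance at most $CT_\omega/N$.

By stationarity, $\|\E D'\mathbf e\|=|B|\,b_\omega$, where $b_\omega=\|\Cov(d_\tau,e_{\tau\omega})\|$. Let $\Gamma_0$ be the $\Omega_0\times\Omega$ block of $\Gamma(0)$. Then $\sum_\omega b_\omega^2=N_0^{-1}\|\widehat V'\Gamma_0\|_F^2\lesssim1/N$. Taking expectations in the first bound of \eqref{eq:rem},
\[
\E\big[\|\varrho_{\omega l}\|\mathbf 1_{\mathcal E}\big]\lesssim\frac1{\sqrt{\beta T_\omega N}}+\frac1\beta\Big(\frac1N+b_\omega\Big).
\]
Multiply by $|w_\omega|$, sum over $(\omega,l)$, and apply the Cauchy--Schwarz and Markov inequalities.
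\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\psi(z,g)$ be a fixed smooth real function on $(\mathbb R^k\setminus\{0\})\times GL_k$. For any non-random weights $w$,
\[
\sup_{g\in\mathcal K_L}\Big|\sum_{\omega\in\Omega}w_\omega\big\{\mathcal D_\omega[\psi(\cdot,g)]-\psi(z_\omega,g)\big\}\Big|=O_p(|w|_\beta).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lin}, with probability tending to one, all $z_\omega$, $z_\omega+\xi_{\omega l}$ and $\widehat z_{\omega l}$ lie in a fixed compact subset of $\mathbb R^k\setminus\{0\}$. After multiplying by a cutoff, we may assume that $\psi$ is smooth with compact support in $\mathbb R^k\times\mathbb R^{k\times k}$.

Let $\mathcal D^\circ_\omega$ be \eqref{eq:taylor} with each $\widehat z_{\omega l}$ replaced by $z_\omega+\xi_{\omega l}$. Expression \eqref{eq:taylor} is Lipschitz in its $m+1$ arguments on bounded sets, uniformly in $g$. By Lemma \ref{lem:lin}, the replacement costs $O_p(|w|_\beta)$. It remains to bound
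\[
S_\psi(g)=\sum_{\omega\in\Omega}w_\omega\big\{\mathcal D^\circ_\omega[\psi(\cdot,g)]-\psi(z_\omega,g)\big\}.
\]

Consider first its mean. Given $\xi_{\omega0}$, the differences $\xi_{\omega l}-\xi_{\omega0}$, $l\ge1$, are independent with mean $-\xi_{\omega0}$. By multilinearity, the conditional mean of $\mathcal D^\circ_\omega$ is the order-$m$ Taylor polynomial of $\psi(\cdot,g)$ about $z_\omega+\xi_{\omega0}$, evaluated at $z_\omega$. Its bias is therefore at most
\[
C\,\E\|\xi_{\omega0}\|^{m+1}\lesssim(\beta T_\omega)^{-(m+1)/2}\le(\beta T_\omega N)^{-1/2},
\]
by Assumption \ref{ass:pattern}(ii). The Cauchy--Schwarz inequality gives $|\E S_\psi(g)|\lesssim|w|_\beta$.

Consider next its variance. Different pairs $(\omega,l)$ use disjoint coordinates of the Gaussian error array, whose covariance is at most $CI$. The gradient of $S_\psi(g)$ in the coordinates of $(\omega,l)$ has norm at most $C|w_\omega|(\beta T_\omega)^{-1/2}(1+\max_{l'}\|\xi_{\omega l'}\|)^m$. By (F3),
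\[
\Var S_\psi(g)\lesssim\sum_\omega\frac{w_\omega^2}{\beta T_\omega}\le|w|_\beta^2 .
\]
So $\E|S_\psi(g)|\le C_\psi|w|_\beta$ for all $g$.

Finally, let $\psi^\dagger$ be $\psi$ differentiated once in each of the $k^2$ entries of $g$. It is again smooth with compact support. By the fundamental theorem of calculus, $\sup_g|S_\psi(g)|\le\int|S_{\psi^\dagger}(g)|\,dg$, and the integrand vanishes outside a fixed compact set. The bound just proved, applied to $\psi^\dagger$, gives $\E\sup_g|S_\psi(g)|\lesssim|w|_\beta$.
\end{proof}

\end{document}
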